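# A Multiscale First-Order Meta-Stackelberg Method with the Optimal Complexity Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial federated learning can be modeled as a Bayesian Stackelberg Markov game. Pan et al. (2023) showed that a first-order $\varepsilon$-equilibrium of this game can be learned from $\tilde O(\varepsilon^{-6})$ samples under a Polyak–Łojasiewicz (PL) condition. We weaken that condition to gradient domination with any exponent $\alpha\in[1,2]$, where $\alpha=2$ is PL, and we allow constraints on both players. With mean-square smooth gradient estimates, our algorithm uses $\tilde O(\varepsilon^{-\Gamma(\alpha)})$ samples and stochastic gradients, where
$$\Gamma(\alpha)=\max\{1+4/\alpha,\ 8/\alpha-2\}.$$
For every $1<\alpha<2$, this improves the best known rate for stochastic minimax optimization under the same condition, which is $O(\varepsilon^{-6/\alpha})$. We also prove that no randomized stochastic first-order algorithm attains a smaller exponent.

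## 1 Introduction

In federated learning (FL), a server trains a model from updates sent by clients whose data it never sees. Some clients may poison the model or plant a backdoor, and the server rarely knows which attack it faces. Pan et al. (2023) describe this situation by a Bayesian Stackelberg Markov game (BSMG), in which the defender pre-trains a policy that adapts online. Their main theorem states that meta-Stackelberg learning (meta-SL) reaches a first-order $\varepsilon$-equilibrium in $O(\varepsilon^{-2})$ iterations with batches of size $O(\varepsilon^{-4})$. It assumes strict competition and a PL condition.

The PL condition bounds the attacker's regret by a multiple of its squared gradient norm. It fails for payoffs that are flat at the best response, such as $-\|\phi\|^4$. Gradient domination replaces the square by a power $\alpha\in[1,2]$, and this example has $\alpha=4/3$. The best known complexity under gradient domination is the variance-reduced rate $O(\varepsilon^{-6/\alpha})$ of Khan and Xu (2026). The table compares exponents of $1/\varepsilon$.

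| $\alpha$ | Pan et al. | Khan and Xu | This paper (optimal) |
|---|---|---|---|
| $2$ (PL) | $6$ | $3$ | $3$ |
| $3/2$ | not covered | $4$ | $11/3$ |
| $4/3$ | not covered | $9/2$ | $4$ |
| $6/5$ | not covered | $5$ | $14/3$ |
| $1$ | not covered | $6$ | $6$ |

The improvement rests on three observations. First, the attacker's gradient is needed to accuracy about $\varepsilon^{2/\alpha}$. A recursive estimator pays for this accuracy according to the length of the path along which it is carried. Second, after the defender moves a distance $s$, the attacker can re-optimize along a path of length about $s^{2-2/\alpha}$. This can be much shorter than the concatenated responses to many small moves. Third, a binary tree of restarts assembles every estimate from logarithmically many such direct paths. The two terms of $\Gamma(\alpha)$ are the costs of the coarsest and the finest level of the tree.

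**Our contributions** are listed below. Earlier work is discussed in Appendix E.

- We give multiscale meta-SL, which finds a first-order $\varepsilon$-equilibrium with high probability from $\tilde O(\varepsilon^{-\Gamma(\alpha)})$ samples, independently of the dimension (Theorem 4.7). Its attack policies satisfy the sharper tolerance $\varepsilon^{2/\alpha}$.
- We show that this guarantee requires $\Omega(\varepsilon^{-\Gamma(\alpha)})$ stochastic gradients for every randomized algorithm (Theorem 4.8(a)).
- We show that the exponent remains optimal when both players have tolerance $\varepsilon$ (Theorem 4.8(b)).

## 2 Model Formulation

### 2.1 Federated Learning and Threat Model

Training lasts $H$ rounds. In each round, malicious clients submit updates of their choice, and the server chooses how to aggregate the updates. One attacker controls all malicious clients. Its private type $\xi$ lies in a finite set $\Xi$ and has a known prior $Q$, with $Q_{\min}=\min_\xi Q(\xi)>0$.

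### 2.2 Bayesian Stackelberg Markov Game Model

The defender $\mathcal D$ and the attacker $\mathcal A$ use policies $\pi_{\mathcal D}(\cdot\mid s;\theta)$ and $\pi_{\mathcal A}(\cdot\mid s;\phi,\xi)$. The parameters lie in closed convex sets $\Theta$ and $\Phi$. These policies induce a law $\mathbb P_{\theta,\phi,\xi}$ on trajectories $\tau$. The rewards are $r_{\mathcal D},r_{\mathcal A}$, and the expected discounted returns are $J_{\mathcal D}(\theta,\phi,\xi)$ and $J_{\mathcal A}(\theta,\phi,\xi)$. During pre-training, the learner can simulate any type under any pair of policies.

## 3 Meta-Stackelberg Equilibrium

After observing $\tau$, the defender adapts by one estimated policy gradient step, $\Psi(\theta,\tau)=\theta+\eta\hat\nabla_\theta J_{\mathcal D}(\tau)$. The payoffs after adaptation are
$$\mathcal L_i(\theta,\phi,\xi)=\mathbb E_{\tau\sim\mathbb P_{\theta,\phi,\xi}}\,J_i(\Psi(\theta,\tau),\phi,\xi),\qquad i\in\{\mathcal D,\mathcal A\}.$$
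In a meta-Stackelberg equilibrium (Pan et al., 2023), $\theta$ maximizes
$$V(\theta)=\mathbb E_{\xi\sim Q}\,\mathcal L_{\mathcal D}(\theta,\phi^*_\xi,\xi),\qquad \phi^*_\xi\in\arg\max_{\phi\in\Phi}\mathcal L_{\mathcal A}(\theta,\phi,\xi).$$
One *sample* is a pair $\omega=(\tau,\tau')$, with one trajectory before adaptation and one after it.

## 4 Multiscale Meta-Stackelberg Learning

### 4.1 Overview of the Method

The outer loop moves a proximal center $z_k\in\Theta$ in steps of length proportional to $\varepsilon$. For each center, an inner loop adjusts both players until neither makes a significant move. Iteration $k$ starts from the policies and gradient estimates stored at iteration $k-2^i$, where $2^i$ is the largest power of two dividing $k$, capped at about $1/\varepsilon$. Appendix C gives the details.

### 4.2 First-Order Approximate Meta Equilibrium

Let $N_\Theta$ and $N_\Phi$ denote normal cones.

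**Definition 4.1.** The profile $(\theta,\{\phi_\xi\})$ is an *$(\varepsilon,\varepsilon')$-meta first-order Stackelberg equilibrium* (meta-FOSE) if
$$\operatorname{dist}\big(\mathbb E_{\xi\sim Q}\nabla_\theta\mathcal L_{\mathcal D}(\theta,\phi_\xi,\xi),\,N_\Theta(\theta)\big)\le\varepsilon,$$
$$\operatorname{dist}\big(\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi_\xi,\xi),\,N_\Phi(\phi_\xi)\big)\le\varepsilon'\quad\text{for every }\xi.$$
We call the left-hand sides *residuals*. When $\varepsilon'=\varepsilon$, we write $\varepsilon$-meta-FOSE.

A residual of at most $\varepsilon$ bounds by $\varepsilon$ the linearized gain of every feasible deviation of length at most one, which is the form used by Pan et al. The defender's condition is averaged over types, as in their convergence proof (see Appendix B).

### 4.3 First-Order Estimation in Strictly Competitive Games

**Assumption 4.2 (Strict competitiveness).** There are constants $c<0$ and $d$ with $r_{\mathcal D}=c\,r_{\mathcal A}+d$.

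Rescaling the attacker's reward changes its residual by a constant factor, so we take $c=-1$. The defender then minimizes, and the attacker maximizes, $f_\xi(\theta,\phi):=-\mathcal L_{\mathcal D}(\theta,\phi,\xi)$.

**Assumption 4.3 (Gradient domination).** There are $\alpha\in[1,2]$ and $C\ge1$ such that, for all $\theta,\phi,\xi$,
$$\sup_{\phi'\in\Phi}f_\xi(\theta,\phi')-f_\xi(\theta,\phi)\le C\operatorname{dist}\big(\nabla_\phi f_\xi(\theta,\phi),N_\Phi(\phi)\big)^\alpha .$$

**Assumption 4.4 (Gradient estimates).** A sample $\omega$ drawn under $w=(\theta,\phi)$ and type $\xi$ gives a vector $\hat g(w';\omega)$ for every feasible $w'$ with $\|w'-w\|\le r$. It satisfies $\mathbb E\,\hat g(w';\omega)=\nabla f_\xi(w')$ and
$$\mathbb E\|\hat g(w;\omega)-\nabla f_\xi(w)\|^2\le\sigma^2,\qquad \mathbb E\|\hat g(w';\omega)-\hat g(w;\omega)\|^2\le L^2\|w'-w\|^2 .$$

The last inequality is mean-square smoothness. Khan and Xu assume it, whereas Pan et al. do not. Appendix B verifies it for smooth policies. By Jensen's inequality, it implies that $\nabla f_\xi$ is $L$-Lipschitz.

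Finally, we are given initial policies and a bound
$$\Delta\ge\sup_{\theta\in\Theta}\mathbb E_{\xi\sim Q}\mathcal L_{\mathcal D}(\theta,\phi^0_\xi,\xi)-V(\theta^0).$$
The right-hand side is finite if the rewards are bounded or if $\Theta$ is bounded.

**Aggregating the types.** Put $x=\theta\in X=\Theta$ and $y=(\phi_\xi)_\xi\in Y=\Phi^{|\Xi|}$. Give $y$ the inner product $\sum_\xi Q(\xi)\langle\phi_\xi,\phi'_\xi\rangle$, and define
$$f(x,y)=\sum_\xi Q(\xi)f_\xi(\theta,\phi_\xi),\qquad P(x)=\sup_{y\in Y} f(x,y)=-V(x),$$
$$R_x=\operatorname{dist}(-\nabla_xf,N_X(x)),\qquad R_y=\operatorname{dist}(\nabla_yf,N_Y(y)).$$
Then $\nabla_yf=(\nabla_\phi f_\xi)_\xi$, projections act type by type, and $R_y^2$ is the $Q$-average of the squared attacker residuals. Since $\alpha\le2$, Jensen's inequality gives
$$P(x)-f(x,y)\le C\,R_y(x,y)^\alpha. \tag{1}$$
A *joint sample* contains one sample of each type. Averaging the $\theta$-components with weights $Q$ and stacking the $\phi$-components gives an estimator of $\nabla f$. By Jensen's inequality it satisfies Assumption 4.4 with the same $\sigma,L$ and radius $r\sqrt{Q_{\min}}$.

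For the upper bound, we divide the payoffs by $L$ and replace $\varepsilon$ by $\varepsilon/\max\{1,L\}$. We may therefore assume $L=1$. For $z\in X$, let
$$d_z(y)=\min_{x\in X}\{f(x,y)+\|x-z\|^2\},\qquad \bar P(z)=\min_{x\in X}\{P(x)+\|x-z\|^2\}.$$
Both objectives are $1$-strongly convex. Denote their minimizers by $x_z(y)$ and $\hat x(z)$, and set $G(z,y)=\bar P(z)-d_z(y)\ge0$. The next lemma takes the place of a Danskin-type theorem, since $V$ need not be smooth.

**Lemma 4.5.** For all $z,z'\in X$ and $y,y'\in Y$:

(a) $\|x_z(y)-x_{z'}(y')\|\le2\|z-z'\|+\|y-y'\|$.

(b) $d_z(y')\ge d_z(y)+\langle\nabla_yf(x_z(y),y),y'-y\rangle-\frac12\|y'-y\|^2$.

(c) $\frac12\|x_z(y)-\hat x(z)\|^2\le G(z,y)\le C\,R_y(x_z(y),y)^\alpha$.

(d) $\sqrt{G(z',y)}\le\sqrt{G(z,y)}+\sqrt2\,\|z'-z\|$.

### 4.4 Non-Asymptotic Complexity

For $\varepsilon\in(0,1)$, define the outer step length and the gradient accuracy by
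$$h=\frac\varepsilon8,\qquad \nu=\sqrt{Q_{\min}}\,\min\Big\{r,\ \frac1{100}\Big(\frac{h^2}{8C}\Big)^{1/\alpha}\Big\}.$$
Thus $100\nu\le\sqrt{Q_{\min}}\,h^{2/\alpha}\le h$. Also let
$$\kappa(u)=\min\{1/\nu,\ 4(2C/u)^{1/\alpha}\}+\sqrt{2/u},\qquad \operatorname{len}(s)=19s+7\int_0^{4s^2}\kappa(u)\,du .$$
For $h\le s\le1$, integration gives $\operatorname{len}(s)=O(s^{2-2/\alpha})$ if $\alpha>1$ and $\operatorname{len}(s)=O(\log(1/h))$ if $\alpha=1$.

**Lemma 4.6.** Let $s\ge h$. Start the inner loop (Algorithm 1) at $(x,y)$ with $\|x-x_z(y)\|\le3s$ and $G(z,y)\le4s^2$. If all its gradient estimates have error at most $\nu$, then it terminates. Its last move has length at most $21\nu$, and the other moves have total length at most $\operatorname{len}(s)-21\nu$. Its output $(x^+,y^+)$ satisfies
$$\|x^+-x_z(y^+)\|\le25\nu,\quad G(z,y^+)\le h^2/8,\quad R_y\le62\nu,\quad R_x\le22\nu+2\|x^+-z\|.$$

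Applying this lemma at every scale gives the main result. The notation $\tilde O$ hides polylogarithmic factors in $1/\varepsilon$ and $1/\delta$. Its constants depend on $\alpha,C,L,\sigma,r,\Delta,|\Xi|,Q_{\min}$, but not on the dimensions.

**Theorem 4.7.** Under Assumptions 4.2–4.4, let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, multiscale meta-SL (Algorithm 2) returns an $(\varepsilon,\varepsilon^{2/\alpha})$-meta-FOSE, and hence an $\varepsilon$-meta-FOSE. It uses $O(\varepsilon^{-2})$ outer iterations and $\tilde O(\varepsilon^{-\Gamma(\alpha)})$ samples and evaluations of $\hat g$ in total.

For the converse, an *instance* consists of sets, payoff functions, initial policies and estimators satisfying our assumptions, in any dimension. An algorithm knows the sets and constants and may be randomized. It learns about the payoffs only by evaluating $\hat g$, and it may reuse any earlier sample.

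**Theorem 4.8.** For each $\alpha\in[1,2]$ there are constants $L,\sigma$ such that the following holds for the instances with $C=12$, $\Delta=1$, $r=\infty$, one type, and compact $\Theta,\Phi$. Consider an algorithm that makes at most $T$ evaluations and succeeds with probability at least $1/2$ on every such instance.

(a) If its goal is an $(\varepsilon,\varepsilon^{2/\alpha})$-meta-FOSE, then $T=\Omega(\varepsilon^{-\Gamma(\alpha)})$ as $\varepsilon\to0$.

(b) If its goal is an $\varepsilon$-meta-FOSE, then for each fixed $\varsigma>0$, $T\ge\varepsilon^{-\Gamma(\alpha)+\varsigma}$ for all sufficiently small $\varepsilon$.

## 5 Conclusion and Future Work

Under gradient domination and mean-square smoothness, the optimal stochastic first-order exponent for a meta-FOSE is $\Gamma(\alpha)$. For $\alpha\ge4/3$, the dominant cost is refreshing the gradient as the defender travels. For $\alpha\le4/3$, it is following the attacker's response to each small step. The optimal dependence on $C$ and on the number of types is left open.

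## Appendix A. Limitations

**Scope of the upper bound.** We keep strict competitiveness and add mean-square smoothness. Bounded variance alone allows no exponent below four, even without an attacker (Arjevani et al., 2023). At $\alpha=1$ and $\alpha=2$, our upper exponent equals that of Khan and Xu.

**Scope of the lower bounds.** They are oracle bounds for abstract, high-dimensional payoffs. They do not restrict methods that exploit further structure of a particular Markov game. Part (b) determines the exponent but leaves a subpolynomial gap.

## Appendix B. Further Justification of the Setting

**Averaging over types.** The displayed definition of Pan et al. asks the defender to be stationary for each type, while their proof controls the average. The typewise requirement can be infeasible. For example, take $\Theta=[-1,1]$ and two types with defender payoffs $\theta$ and $-\theta$.

**One domination inequality.** Pan et al. impose the PL inequality for maximization over $\phi$ on both $\mathcal L_{\mathcal A}$ and $\mathcal L_{\mathcal D}$. Under strict competition, a maximizer of $\mathcal L_{\mathcal A}$ is then a stationary point, and hence a maximizer, of $\mathcal L_{\mathcal D}$. This forces both payoffs to be constant in $\phi$. We keep only the attacker's inequality.

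**Constraints on the attacker.** A bounded smooth function on a whole Euclidean space has points whose values approach the infimum and whose gradients approach zero, by Ekeland's principle. Gradient domination would make such a function constant. For bounded rewards, it is therefore essential to allow constraints on $\Phi$.

**Smooth policies satisfy Assumption 4.4.** Suppose the defender's discounted return $\mathcal R(\tau)$ is bounded by $B_0$ in absolute value. Suppose also that the first three derivatives of $\log\pi_{\mathcal D}$, on the whole parameter space, and the first two derivatives of $\log\pi_{\mathcal A}$ are uniformly bounded. Then $\Psi(\cdot,\tau)$ has bounded first and second derivatives.

The density of $\omega=(\tau,\tau')$ is $\exp l(w;\omega)$ times transition factors that do not depend on $w$. Here $l$ is the sum of the log-policy terms of both trajectories. By the chain rule, $\|\nabla l\|\le B_1$ and $\|\nabla^2l\|\le B_2$, with bounds polynomial in $H$. Take $r=1/B_1$ and
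$$\hat g(w';\omega)=-\mathcal R(\tau')\exp\big(l(w';\omega)-l(w;\omega)\big)\,\nabla l(w';\omega).$$
A change of measure shows that $\hat g$ is unbiased. Within distance $r$ of $w$, the exponential factor is less than $3$. Hence $\hat g$ is bounded by $3B_0B_1$ and is $3B_0(B_1^2+B_2)$-Lipschitz there.

## Appendix C. Algorithms

We write $\Pi$ for projection.

> **Algorithm 1: Inner loop with center $z$, started at $(x,y)$.** Repeat:
>
> 1. Read an estimate $(v_x,v_y)$ of $\nabla f(x,y)$.
> 2. Set $x^+=\Pi_X(z-v_x/2)$ and $y^+=\Pi_Y(y+v_y/2)$.
> 3. If $\|x^+-x\|>4\nu$, move to $(x^+,y)$.
> 4. Otherwise, if $\|y^+-y\|>20\nu$, move to $(x,y^+)$.
> 5. Otherwise, move to $(x^+,y^+)$ and return this point.

**Parameters.** Let
$$K=\lceil\Delta/h^2\rceil,\quad J=\lfloor\log_2(1/h)\rfloor,\quad \Lambda=576(J+1),\quad m=\lceil\log_4((K+1)/\delta)\rceil .$$
Put $s_0=\max\{h,\sqrt\Delta\}$. For $k\ge1$, put $s_k=h\gcd(k,2^J)$, and call $k'=k-\gcd(k,2^J)$ the *parent* of $k$. Iteration $k$ has budget $n_k=\lceil2\operatorname{len}(s_k)/\nu\rceil$.

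**Gradient tracker.** A tracker consists of $m$ estimates of the gradient at the current point, called copies. Each copy uses its own fresh samples. There are three operations.

- *Refresh.* Replace each copy by the average of $\hat g$ over $\max\{1,\lceil\Lambda\sigma^2/\nu^2\rceil\}$ joint samples at the current point.
- *Transport, during iteration $k$.* Cut a move of length $\ell$ into $\lceil\ell/\nu\rceil$ equal pieces. For a piece from $w$ to $w'$, add to each copy the average of $\hat g(w';\omega)-\hat g(w;\omega)$ over $\Lambda n_k$ joint samples drawn at $w$. Abort if iteration $k$ would use more than $n_k$ pieces.
- *Read.* Return a copy that lies within $2\nu/3$ of more than half of the copies. Abort if there is none.

> **Algorithm 2: Multiscale meta-SL.** Set $z_0=\theta^0$. For $k=0,1,\dots,K$:
>
> 1. If $k=0$, start at the initial policies with a refreshed tracker. Otherwise, load the point and tracker stored at the parent $k'$.
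> 2. Run Algorithm 1 with center $z_k$, transporting the tracker along every move. Call its output $(x_k,y_k)$.
> 3. If $\|x_k-z_k\|\le2h$, return $(x_k,y_k)$.
> 4. If $2^J$ divides $k$, refresh the tracker. Store $(x_k,y_k)$ and the tracker.
> 5. Set $z_{k+1}=z_k+h\,(x_k-z_k)/\|x_k-z_k\|$.

Each $z_{k+1}$ lies on the segment from $z_k$ to $x_k$, so it belongs to $X$.

## Appendix D. Theoretical Results

### D.1 Proofs: The Inner Loop

**Proof of Lemma 4.5.** (a) The point $x_z(y)$ is the fixed point of the $\frac12$-contraction
$$\mathcal T(x)=\Pi_X\big(z-\tfrac12\nabla_xf(x,y)\big).$$
Replacing $(z,y)$ by $(z',y')$ changes $\mathcal T$ by at most $\|z-z'\|+\frac12\|y-y'\|$. The fixed point changes by at most twice this amount.

(b) Write $\bar x=x_z(y)$ and evaluate gradients at $(\bar x,y)$. For every $x\in X$, smoothness gives
$$f(x,y')+\|x-z\|^2\ge d_z(y)+\langle\nabla_xf+2(\bar x-z),x-\bar x\rangle+\tfrac12\|x-\bar x\|^2+\langle\nabla_yf,y'-y\rangle-\tfrac12\|y'-y\|^2 .$$
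The first inner product is nonnegative by the optimality of $\bar x$. Now minimize over $x$.

(c) Write $\hat x=\hat x(z)$. Strong convexity gives
$$\bar P(z)\ge f(\hat x,y)+\|\hat x-z\|^2\ge d_z(y)+\tfrac12\|\hat x-\bar x\|^2.$$
Also $\bar P(z)\le P(\bar x)+\|\bar x-z\|^2$, so $G(z,y)\le P(\bar x)-f(\bar x,y)$. Apply (1).

(d) Put $u=z'-z$. Testing with $\hat x$ gives $\bar P(z')\le\bar P(z)+2\langle z-\hat x,u\rangle+\|u\|^2$. Strong convexity gives
$$d_{z'}(y)\ge d_z(y)+\min_x\big\{\tfrac12\|x-\bar x\|^2+2\langle z-x,u\rangle\big\}+\|u\|^2\ge d_z(y)+2\langle z-\bar x,u\rangle-\|u\|^2 .$$
Subtracting and using (c), we obtain $G(z',y)\le G(z,y)+2\sqrt{2G(z,y)}\,\|u\|+2\|u\|^2$. ∎

**Proof of Lemma 4.6.** Let $e=\|x-x_z(y)\|$ and $e^+=\|x^+-x_z(y)\|$. Since $\|x^+-\mathcal T(x)\|\le\nu/2$, we have $e^+\le(e+\nu)/2$.

*Defender moves.* Put $\ell=\|x^+-x\|$, so that $\ell\le e+e^+\le(3e+\nu)/2$. If $\ell>4\nu$, then
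$$e-e^+\ge(e-\nu)/2\ge(\ell-2\nu)/3\ge\ell/6. \tag{2}$$
If $\ell\le4\nu$, then $e\le4\nu+(e+\nu)/2$. In that case $e\le9\nu$ and $e^+\le5\nu$.

*Attacker moves.* Now put $\ell=\|y^+-y\|>20\nu$. Since $e\le9\nu$,
$$\|v_y-\nabla_yf(x_z(y),y)\|\le10\nu\le\ell/2.$$
The projection gives $v_y-2(y^+-y)\in N_Y(y^+)$, and hence $\langle v_y,y^+-y\rangle\ge2\ell^2$. Write $G^+=G(z,y^+)$. Lemma 4.5(b) yields
$$G(z,y)-G^+\ge\ell^2 .$$
By Lemma 4.5(a), $R_y(x_z(y^+),y^+)\le\sqrt2\,\ell+\ell/2+2\ell\le4\ell$. Lemma 4.5(c) then gives $G^+\le C(4\ell)^\alpha$.

Every $u\in[G^+,G^++\ell^2]$ therefore satisfies $u\le2\max\{C(4\ell)^\alpha,\ell^2\}$. Together with $\ell\ge\nu$, this implies $1/\ell\le\kappa(u)$. Hence
$$\ell\le\int_{G^+}^{G^++\ell^2}\kappa(u)\,du .$$
Defender moves do not change $G(z,y)$. So the intervals belonging to different attacker moves have disjoint interiors and lie in $[0,4s^2]$. The attacker moves thus have total length at most $I=\int_0^{4s^2}\kappa$.

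An attacker move increases $e$ by at most its length. By (2), the defender moves have total length at most $6(3s+I)$. The two kinds of moves together have length at most $18s+7I\le\operatorname{len}(s)-21\nu$. Each is longer than $4\nu$, so the loop terminates.

*The last move.* Its length is at most $\sqrt{4^2+20^2}\,\nu\le21\nu$. Hence $(v_x,v_y)$ is within $22\nu$ of $\nabla f(x^+,y^+)$. The inclusions
$$v_y-2(y^+-y)\in N_Y(y^+),\qquad -v_x+2(z-x^+)\in N_X(x^+)$$
give the two residual bounds. Finally, $\|x^+-x_z(y^+)\|\le5\nu+20\nu$, so Lemma 4.5(c) gives $G(z,y^+)\le C(87\nu)^\alpha\le h^2/8$. ∎

### D.2 Proofs: Non-Asymptotic Analysis

**Lemma D.1.** With probability at least $1-\delta$, every read in Algorithm 2 returns a vector within $\nu$ of the true gradient.

*Proof.* Fix $k$. During iteration $k$, the tracker descends from one refresh followed by the transports of at most $J$ iterations, including $k$ itself. Indeed, if $2^J\nmid k$, passing to the parent deletes one of the lowest $J$ binary digits of $k$. If $k$ is a positive multiple of $2^J$, its parent stored a refreshed tracker. Iteration $0$ starts with a refresh.

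List all sampling steps of the algorithm in chronological order. Let $E^a_t$ be the sum, up to step $t$, of the sampling errors of copy $a$ in this refresh and these transports. The true gradient differences telescope. So, during iteration $k$, $E^a_t$ is the error of copy $a$.

Given the past, the increments are centered and independent across copies. The refresh has variance at most $\nu^2/\Lambda$. Each of the at most $n_j$ pieces of iteration $j$ has variance at most $\nu^2/(\Lambda n_j)$. Let $v_t$ be the sum of these bounds over the steps included so far. Then
$$v_t\le\bar v:=(J+1)\nu^2/\Lambda=\nu^2/576 .$$
Consequently
$$\prod_{a=1}^m\Big(2+\frac{\|E^a_t\|^2-v_t}{\bar v}\Big)$$
is a supermartingale with initial value $2^m$, and every factor is at least one. If at least half of the copies have error greater than $\nu/3=8\sqrt{\bar v}$, the product is at least $65^{m/2}\ge8^m$. By Ville's maximal inequality, the probability that this ever happens is at most $4^{-m}$.

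Take a union bound over $k=0,\dots,K$. With probability at least $1-\delta$, more than half of the copies have error at most $\nu/3$ at every read. Any such copy is eligible to be returned. Any eligible copy is within $2\nu/3$ of such a copy, so its error is at most $\nu$. ∎

**Proof of Theorem 4.7.** Work on the event of Lemma D.1.

*Lemma 4.6 applies in every iteration, with $s=s_k$.* For $k=0$, the definition of $\Delta$ gives $G(z_0,y^0)\le\Delta$. By strong convexity, it also gives $\frac12\|z_0-x_{z_0}(y^0)\|^2\le\Delta$.

For $k\ge1$, we have $\|z_k-z_{k'}\|\le s_k$. By induction and Lemma 4.5(a),(d),
$$\|x_{k'}-x_{z_k}(y_{k'})\|\le25\nu+2s_k\le3s_k,\qquad \sqrt{G(z_k,y_{k'})}\le h/\sqrt8+\sqrt2\,s_k\le2s_k .$$
The last move uses at most $21$ pieces, and any other move of length $\ell$ uses at most $2\ell/\nu$. The length bound of Lemma 4.6 holds for every initial part of the inner loop. Hence the budget $n_k$ is never exceeded, and the algorithm does not abort.

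*The algorithm stops.* By Lemmas 4.5(c) and 4.6, $\|x_k-\hat x(z_k)\|\le25\nu+h/2\le h$. If $\|x_k-z_k\|>2h$, then
$$\bar P(z_{k+1})\le\bar P(z_k)-2\langle\hat x(z_k)-z_k,\,z_{k+1}-z_k\rangle+h^2\le\bar P(z_k)-h^2 .$$
Since $\bar P(z_0)-\inf\bar P\le P(z_0)-\inf_xf(x,y^0)\le\Delta$, this cannot happen $K+1$ times.

At the returned point, $R_x\le22\nu+4h\le\varepsilon$. Every type has residual at most $62\nu/\sqrt{Q_{\min}}\le\varepsilon^{2/\alpha}$.

*Cost.* Iteration $k$ uses at most $m\Lambda n_k^2$ joint samples for transport. For $0\le i\le J$ and $s=2^ih$, at most $K/2^i=O(1/(hs))$ indices $k\ge1$ have $s_k=s$. Each of them has $n_k=\tilde O(s^{2-2/\alpha}/\nu)$. The cost of scale $s$ is therefore
$$\tilde O\big(h^{-1}\nu^{-2}s^{3-4/\alpha}\big).$$
Here $h\le s\le1$ and $\nu^{-2}=O(h^{-4/\alpha})$. Summing over the $J+1$ scales gives
$$\tilde O\big(h^{-1-4/\alpha}\max\{1,h^{3-4/\alpha}\}\big)=\tilde O(\varepsilon^{-\Gamma(\alpha)}).$$
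Iteration $0$ costs $\tilde O(\nu^{-2})$. The $O(1/h)$ refreshes cost $\tilde O(h^{-1}\nu^{-2})$. Each joint sample consists of $|\Xi|$ samples, and each sample is evaluated at most twice. ∎

### D.3 Proofs: A Hard Chain

Auxiliary symbols are local to Sections D.3 and D.4, and we no longer normalize $L$.

Fix an integer $N\ge1$ and a number $S\ge24$. Choose the following smooth functions, with second derivatives bounded by an absolute constant.

- $\psi:\mathbb R\to[0,1]$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\psi'\le2$.
- $\beta:\mathbb R\to[0,1]$ has $0\le\beta'\le1/4$, with $\beta'=1/4$ on $[-1,1]$.
- $\chi$ has $\chi(0)=0$ and $0\le\chi'\le1$. Its derivative is $0$ on $[-\frac12,\frac12]\cup[S,\infty)$ and $1$ on $(-\infty,-1]\cup[1,S-1]$.

Also put $\gamma(s)=\frac12(s-\frac1{16})_+^2$ and $\zeta(s)=1-\psi(8s-8)$.

Let $X$ and $Y$ be the centered balls in $\mathbb R^d$ of radii $\bar R=2^{15}S(3\sqrt N+1)$ and $1$. Let $t_1,\dots,t_N$ be the coordinates of $x$ along an orthonormal system. Let $u_1,v_1,\dots,u_N,v_N$ be the coordinates of $y$ along another. Write
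$$\psi_i=\psi(3t_i/S-1),\qquad \psi_0=1,\quad\psi_{N+1}=0,\qquad a_i=\psi_{i-1}(1-\psi_i).$$
With $p=\alpha/(\alpha-1)$, define
$$f_0(x,y)=\sum_{i=1}^N\Big[a_iu_i-\gamma(u_i-v_i)-\beta(t_i)\big(\gamma(v_i)+\psi_{i+1}\big)-\chi(t_i)\Big]-\frac{\|y\|^p}{p}.$$
For $\alpha=1$, omit the last term. The coordinates unlock one another in the order $u_1,v_1,t_1,u_2,\dots$.

**Lemma D.2.**

(i) The gradient of $f_0$ is Lipschitz, with a constant depending only on $\alpha$. Inequality (1) holds with $C=2$, and $\max_yf_0(0,y)-\min_xf_0(x,0)\le1+N(S+1)$.

(ii) If $|t_N|\le1/32$ and $R_x\le2^{-14}$, then for some $i$ the vector $a$ is the $i$th standard basis vector and $v_i\le3/32$.

(iii) If $\|a\|^2\le9/8$, and some $i$ has $a_i\ge7/8$ and $v_i\le1/8$, then $R_y\ge1/32$.

*Proof.* (i) Each summand has an $O(1)$-Lipschitz gradient, and each coordinate occurs in $O(1)$ summands. The Hessian of the last term has norm at most $p-1$.

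The sum is concave in $y$. For $\alpha=1$, inequality (1) follows because $Y$ has diameter two. For $p\ge2$, the function $\|y\|^p/p$ exceeds its linearization by at least $2^{2-p}\ell^p/p$ at distance $\ell$ (Nesterov, 2008, Lemma 4). The attacker's regret is therefore at most
$$\max_{\ell\ge0}\{R_y\ell-2^{2-p}\ell^p/p\}\le2R_y^\alpha.$$
Finally, $f_0(0,y)\le u_1\le1$ and $f_0(x,0)\ge-N(S+1)$.

(ii) The derivative of $\psi_i$ in $t_i$ is at most $6/S\le1/4$, and it vanishes outside $[S/3,2S/3]$. Thus $\sum_ja_ju_j$ contributes at most $1/2$ to $\partial_{t_i}f_0$, and only on this interval. All other contributions are nonpositive, so
$$\partial_{t_i}f_0\le-\chi'(t_i)-\beta'(t_i)\big(\gamma(v_i)+\psi_{i+1}\big)+\tfrac12\mathbf 1\{S/3\le t_i\le2S/3\}. \tag{3}$$
Also $|\partial_{t_i}f_0|\le3$.

By hypothesis, $\|\nabla_xf_0+\rho x\|\le2^{-14}$ for some $\rho\ge0$, with $\rho=0$ unless $\|x\|=\bar R$. Hence $\rho\le(3\sqrt N+1)/\bar R=2^{-15}/S$. It follows that $\partial_{t_i}f_0>-2^{-13}$ whenever $t_i\le S-1$.

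Compare this with (3). Every $t_i$ is either *low*, meaning $|t_i|<1$, or *high*, meaning $t_i>S-1$. A low $t_i$ cannot be followed by a high $t_{i+1}$, since then $\partial_{t_i}f_0\le-1/4$. As $t_N$ is low, $a$ is the $i$th basis vector for the first low index $i$. At that index, (3) gives $\gamma(v_i)<2^{-11}$, so $v_i\le3/32$.

(iii) Suppose $R_y<1/32$, and let $\Sigma$ be the sum in the definition of $f_0$. Then $\|\nabla_y\Sigma-\rho y\|<1/32$ for some $\rho\ge0$, which collects the radial term and the normal vector. If $\|y\|<1$, we may take $\rho\le1$. If $\|y\|=1$, the inequality $s\gamma'(s)\ge0$ gives $\langle\nabla_y\Sigma,y\rangle\le\|a\|$. In both cases $\rho\le9/8$.

The $v_i$-component gives
$$\gamma'(u_i-v_i)\le\tfrac1{32}+\gamma'(v_i)+\rho v_i\le\tfrac1{32}+\tfrac1{16}+\tfrac9{64}<\tfrac14 .$$
Hence $u_i\le7/16$. The $u_i$-component then gives $a_i\le\frac1{32}+\frac14+\frac{63}{128}<\frac78$, a contradiction. ∎

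**Scaling.** For small $b>0$, put $\lambda=b^{2-2/\alpha}$ and $g=b^{2/\alpha}$. Then $g\le b\le\lambda\le1$ and $g\lambda=b^2$. The payoff is $b^2f_0(x/b,y/\lambda)$ on $bX\times\lambda Y$, with initial point $0$ and
$$N=\lfloor1/(b^2(S+3))\rfloor .$$
Scaling does not increase the smoothness constant. It multiplies $R_x$ by $b$, $R_y$ by $g$, and regret by $b^2=g^\alpha$. So (1) is preserved, and $\Delta=1$ is valid. The symbols $t_i,u_i,v_i$ continue to denote unscaled coordinates.

**Noise.** A sample is a vector $B$ of $N$ independent Bernoulli$(q)$ bits. The estimator $\hat g$ is the gradient of the scaled version of
$$f_0+\sum_{i=1}^N(B_i/q-1)Z_i .$$
It is unbiased. We use two choices of the parameters.

- *Case I.* Take $S=24$, $q=g^2/\lambda^2$ and $Z_i=-\gamma(u_i-v_i)$.
- *Case II.* Take $S=1/b$, $q=g^2$ and $Z_i=\tilde a_iu_i$, where $\tilde a_i=\psi_{i-1}\,\zeta\big(\sum_{j\ge i}\psi_j^2\big)$.

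Then $N/q$ is of order $b^{2-8/\alpha}$ in Case I and $b^{-1-4/\alpha}$ in Case II. We choose the case with the larger value, so $N/q=\Theta(b^{-\Gamma(\alpha)})$.

The coefficients $B_i/q-1$ are independent and centered, with variance at most $1/q$. To verify Assumption 4.4, it therefore suffices to show that the stacked gradients of the scaled $Z_i$ have norm and Lipschitz constant $O(\sqrt q)$. In Case I, these two quantities are at most $2g$ and $2g/\lambda$.

In Case II, the scaled $Z_i$ equals $g\,\tilde a_i\cdot(\lambda u_i)$. The numbers $\lambda u_i$ are coordinates of the scaled attacker variable, and their squares sum to at most one. Since $S=1/b$, each $\psi_j$ has $O(1)$ derivatives in the scaled defender variable.

The function $\tilde a_i$ and its derivatives vanish unless $\sum_{j\ge i}\psi_j^2\le9/8$. For such $i$, this tail sum has gradient and Hessian of norm $O(1)$. Moreover, the sum of $\psi_{i-1}^2$ over all such $i$ is at most $3$. Hence, in the scaled variable and for every vector $w$,
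$$\sum_i\tilde a_i^2\le3,\qquad \|\nabla\tilde a_i\|+\|\nabla^2\tilde a_i\|=O(1),\qquad \sum_i\langle\nabla\tilde a_i,w\rangle^2=O(\|w\|^2).$$
The product rule gives the required bounds $O(g)$. Thus $L$ and $\sigma$ depend only on $\alpha$.

**Lemma D.3.** Let $U_1,\dots,U_n$ be a uniformly random orthonormal system in $\mathbb R^d$. A player builds a subspace $E$, initially $\{0\}$, in at most $T'<d$ moves. A move adds either a vector of the player's choice or one $U_j$, which is thereby *disclosed*. After each move, the player learns $\Pi_EU_l$ for all $l$.

For $\rho\in(0,1)$, with probability at least $1-nT'/((d-T')\rho^2)$, every undisclosed vector satisfies $\|\Pi_EU_l\|\le\rho$ at all times.

*Proof.* Let $\Sigma$ be the sum of $\|\Pi_EU_l\|^2$ over the undisclosed vectors. An orthogonal map that fixes $E$ pointwise preserves both the law of the system and the player's observations. So a newly chosen unit direction $e\perp E$ satisfies $\mathbb E\langle U_l,e\rangle^2\le1/(d-T')$, conditionally on the past. Chosen vectors therefore increase $\Sigma$ by at most $nT'/(d-T')$ in total expectation.

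Suppose $\Sigma<1$, and disclose $U_j$ with $a=\|\Pi_EU_j\|^2$. By orthogonality, the component of $U_l$ along the new direction is $-\langle\Pi_EU_l,\Pi_EU_j\rangle/\sqrt{1-a}$. The new sum is thus at most $(\Sigma-a)/(1-a)\le\Sigma$. Markov's inequality completes the proof. ∎

**Lemma D.4.** Draw the two orthonormal systems independently and uniformly, with $d$ sufficiently large. For any algorithm with $T\le N/(8q)$ evaluations, the output satisfies $|t_N|\le1/32$ with probability at least $3/4$.

*Proof.* Group the coordinates into blocks. In Case I, block $0$ is $\{u_1\}$ and block $i$ is $\{v_i,t_i,u_{i+1}\}$, omitting $u_{N+1}$. In Case II, block $0$ is empty and block $i$ is $\{u_i,v_i,t_i\}$.

The sample gradient is a known multiple of $y$ plus a linear combination of the vectors of the two systems. Its coefficients depend only on the coordinates and on $B$. Suppose that all coordinates in blocks beyond $k$ have absolute value at most $1/32$. The flat parts of $\psi,\chi,\gamma$ imply the following facts.

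1. $\nabla Z_j=0$ for $j\ge k+2$.
2. The coefficients of blocks beyond $k+1$ vanish.
3. The coefficients of block $k+1$ vanish if $B_{k+1}=0$.

For the third fact, the only possibly nonzero coefficient in Case I is that of $v_{k+1}$, which equals $(B_{k+1}/q)\gamma'(u_{k+1}-v_{k+1})$. In Case II it is that of $u_{k+1}$, which equals $(B_{k+1}/q)\psi_k$ because $a_{k+1}=\tilde a_{k+1}=\psi_k$.

Simulate the algorithm in the game of Lemma D.3, played for both systems. Maintain a level $k$, initially zero, with blocks $0,\dots,k$ disclosed. At an evaluation with sample $B$, add the query vectors to the subspaces and inspect $B_{k+1}$. If this bit is one, disclose block $k+1$. Reply with the sample gradient after deleting the terms $\nabla Z_j$ for $j\ge k+2$ and all multiples of undisclosed vectors. Then update the level. At level $N$, reply with the true gradient.

Each reply can be computed from the player's information and $B_1,\dots,B_{k+1}$. The inspected bit is either unused so far or already known to be zero. So each evaluation raises the level with conditional probability at most $q$. Level $N$ is reached with probability at most $qT/N\le1/8$.

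Add the output as a final move. For large $d$, Lemma D.3 with $\rho=1/(32\bar R)$ holds for both systems with probability at least $7/8$. On that event, every undisclosed coordinate of every query and of the output has absolute value at most $1/32$. By facts 1–3, all replies are then the true sample gradients. ∎

**Proof of Theorem 4.8(a).** Take $b=2^{14}\varepsilon$. An $(\varepsilon,\varepsilon^{2/\alpha})$-meta-FOSE has both unscaled residuals at most $2^{-14}$. By Lemma D.2(ii) and (iii), it cannot have $|t_N|\le1/32$. Lemma D.4 gives $T>N/(8q)=\Omega(\varepsilon^{-\Gamma(\alpha)})$. ∎

### D.4 Proofs: Equal Tolerances

For $\alpha<2$, an attacker residual of order $g$ is much smaller than $\varepsilon$. So the chain alone does not prove part (b). We add a game whose equilibria are hard to find, and switch it on only while the attacker lags behind its best response.

A *discrete Brouwer map* is a map $F:\{1,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties. First, $z+F(z)$ always lies in the grid. Second, $\|F(z)-F(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. We use the following result.

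**Theorem D.5 (Chen and Teng, 2007, Theorem 2.2).** For each fixed $k\ge2$ there is $c_k>0$ such that the following holds for all large $n$. A randomized algorithm that finds a zero of every discrete Brouwer map makes at least $c_kn^{k-1}$ queries in expectation on some such map.

The next construction adapts the regularized copies of Bernasconi and Castiglioni (2026).

**Lemma D.6.** There is an absolute constant $A\ge1$ with the following property. Fix $k$ and let $n$ be sufficiently large. Every discrete Brouwer map $F$ determines a smooth function $W(x',y')$ on a product of two boxes, which depend only on $k$ and $n$, such that:

- $-1/n\le W\le0$, $\|\nabla W\|\le1$ and $\|\nabla^2W\|\le1$.
- $W$ and $\nabla W$ at any point can be computed with $n^8$ queries to $F$.
- From any point where both residuals of $W$ are at most $n^{-A}$, a zero of $F$ can be found with $n^8$ queries.

*Proof.* Implicit constants depend only on $k$. Let $\mathcal B=[1,n]^k$. Choose a smooth $\vartheta\ge0$, supported in $[-\frac34,\frac34]$, whose integer translates sum to one. Define
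$$D(o)=\sum_zF(z)\prod_{j=1}^k\vartheta(o_j-z_j).$$
Then $\|D\|\le1$, and the first two derivatives of $D$ are $O(1)$. Moreover, $D_j(o)\le0$ if $o_j=n$, and $D_j(o)\ge0$ if $o_j=1$.

Call $o\in\mathcal B$ *good* if one of the at most $2^k$ grid points with $\|z-o\|_\infty<1$ is a zero of $F$. No two of these points carry opposite nonzero values. So if $o$ is not good, then $\|D(o)\|_1=1$, and therefore
$$\max_j|D_j(o)|\ge1/k,\qquad \operatorname{dist}(D(o),N_{\mathcal B}(o))\ge1/k. \tag{4}$$

Let $\mu=c/n^2$, where $c>0$ is a small constant depending on $k$. For $1\le j\le k$ and integers $|i|\le n^7$, the defender chooses $x_{ji}\in\mathcal B$ and the attacker chooses $y_{ji}\in\mathcal B$. Put
$$d_{ji}=y_{ji}-x_{ji},\qquad E_j=\sum_i\|d_{ji}\|^2,$$
$$o_j=1+(n-1)\,\psi(E_j-kn^2-1),\qquad s_j=\psi\Big(\frac{kD_j(o)+1}2\Big),$$
and
$$W^\circ=\sum_{j,i}\Big[s_j\langle D(x_{ji}),d_{ji}\rangle+i\mu\|d_{ji}\|^2\Big].$$
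Let $b_j=\sum_l(\partial s_l/\partial E_j)\sum_i\langle D(x_{li}),d_{li}\rangle$ and $c_{ji}=i\mu+b_j$. Writing $D'$ for the Jacobian,
$$\nabla_{y_{ji}}W^\circ=s_jD(x_{ji})+2c_{ji}d_{ji},$$
$$-\nabla_{x_{ji}}W^\circ=s_jD(x_{ji})+2c_{ji}d_{ji}-s_jD'(x_{ji})^{\top}d_{ji}.$$

Suppose both residuals of $W^\circ$ are at most $n^{-6}$, but none of the points $o,x_{ji}$ is good. If $c_{ji}<0$, test the attacker's condition in the feasible direction $-d_{ji}$. If $c_{ji}\ge0$, test the defender's condition in the feasible direction $d_{ji}$. In both cases,
$$|c_{ji}|\,\|d_{ji}\|\le n^{-6}+O(n)\,s_j. \tag{5}$$
For fixed $j$, the numbers $c_{ji}$ form an arithmetic progression with spacing $\mu$. At most one has absolute value below $\mu/2$. Summing (5) as a harmonic series gives $\sum_i\|d_{ji}\|=O(n^3\log n)$.

Since $\partial s_l/\partial E_j=O(n)$, we obtain $|b_j|=O(n^4\log n)=o(\mu n^7)$. Hence, for each $j$, at least $1/\mu$ indices $i$ have $|c_{ji}|\le1$. This has two consequences.

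- If $s_j=0$, then (5) gives $E_j\le kn^2+3n^7(2n^{-6}/\mu)^2\le kn^2+1$. So $o_j=1$.
- If $s_j=1$, take an index with $|c_{ji}|\le1$. The defender's condition and (4) give $1/k\le n^{-6}+O(\|d_{ji}\|)$. Thus $\|d_{ji}\|\ge c'$ for a constant $c'>0$ independent of $c$. For small $c$, we get $E_j\ge c'^2/\mu\ge kn^2+2$. So $o_j=n$.

By (4), some $j$ has $|D_j(o)|\ge1/k$. If $D_j(o)\ge1/k$, then $s_j=1$ and $o_j=n$, which forces $D_j(o)\le0$. If $D_j(o)\le-1/k$, then $s_j=0$ and $o_j=1$, which forces $D_j(o)\ge0$. Both cases are contradictory, so one of the points $o,x_{ji}$ is good.

There are $O(n^7)$ such points. Querying their neighboring grid points finds a zero, and the same queries determine $W^\circ$ and its gradient.

Finally, the chain rule bounds $W^\circ$ and its first two derivatives by $n^{A_0}$ for large $n$, with an absolute exponent $A_0$. Take $W=(W^\circ-n^{A_0})/(2n^{A_0+1})$ and $A=A_0+8$. ∎

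**Proof of Theorem 4.8(b).** Assume $\varsigma<1$. Fix $k>\max\{72,48A/\varsigma\}$, and put $n=\lceil\varepsilon^{-8/k}\rceil$ and $b=\varepsilon n^A$. Then $b\to0$ as $\varepsilon\to0$. In the notation of Section D.3, define
$$M(x,y)=\zeta(\|a\|^2)\sum_{i=1}^N\psi(8a_i-7)\big(1-\psi(32v_i-3)\big),\qquad f_1=f_0(x,y)+M(x,y)\,W(x',y').$$
Where $\|a\|^2\le9/8$, at most one $a_i$ is at least $7/8$, and $\|a\|^2$ has gradient and Hessian of norm $O(1)$. Hence $0\le M\le1$, and the first two derivatives of $M$ are bounded by an absolute constant. So the smoothness constant of $f_1$ depends only on $\alpha$.

*Gradient domination.* Let $R^0$ and $R^1$ be the attacker's residuals for $f_0$ and $f_1$. Note that $f_1\le f_0$.

If $M=0$, then $\nabla M=0$, because $M$ is smooth and nonnegative on the whole space. Thus $R^1=R^0$, and the regret for $f_1$ is at most the regret for $f_0$.

If $M>0$, then $R^0\ge1/32$ by Lemma D.2(iii). For large $n$, we have $R^1\ge R^0-O(1/n)\ge R^0/2$. The regret is then at most
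$$2(R^0)^\alpha+1/n\le3(R^0)^\alpha\le12(R^1)^\alpha .$$

*The instance.* Use the payoff $b^2f_1(x/b,x'/b,y/\lambda,y'/b)$ with the noise of Section D.3. Start $x',y'$ at fixed points of their boxes. Since $b\ge g$, scaling multiplies the attacker's residual by at least $g$. So (1) holds with $C=12$. The value $\Delta=1$ remains valid because $b^2(2+N(S+1))\le1$.

The derivatives of $M$ vanish in every chain coordinate of absolute value at most $1/32$. Hence the proof of Lemma D.4 applies unchanged, for every fixed $F$.

*Reduction.* Suppose an algorithm with $T\le N/(8q)$ evaluations succeeds with probability at least $1/2$ on all these instances. For every $F$, with probability at least $1/4$, it returns an $\varepsilon$-meta-FOSE with $|t_N|\le1/32$.

At that point, the unscaled residuals in $x,x',y'$ are at most $\varepsilon/b=n^{-A}$. The defender's residual for $f_0$ is thus at most $n^{-A}+O(1/n)\le2^{-14}$. Lemma D.2(ii) gives $M=1$. Both residuals of $W$ are therefore at most $n^{-A}$, and Lemma D.6 produces a zero of $F$.

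We can draw the orthonormal systems and the bits ourselves, simulate the algorithm, and repeat until a zero is found. This takes at most $4(T+1)n^8$ queries to $F$ in expectation. But $T\le\varepsilon^{-6}$ and $n^{k-9}\ge\varepsilon^{-7}$, so Theorem D.5 is contradicted for small $\varepsilon$. We conclude that
$$T>N/(8q)=\Omega\big(\varepsilon^{-\Gamma(\alpha)(1-8A/k)}\big).$$
Since $\Gamma(\alpha)\le6$ and $48A/k<\varsigma$, the claim follows. ∎

## Appendix E. Related Works

**Meta-Stackelberg learning.** The game and the equilibrium concept are due to Pan et al. (2023). The extended treatment by T. Li et al. (2024) has the same complexity. The estimator of Appendix B is an importance-weighted form of the debiased meta-gradient of Fallah et al. (2021). For general-sum bilevel problems with a PL penalty function and bounded-variance gradients, Chen, Xu and Zhang (2024) obtain $\tilde O(\varepsilon^{-6})$.

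**Minimax optimization under gradient domination.** Nouiehed et al. (2019) and Yang et al. (2022) study the PL case, and J. Li, Zhu and So (2025) treat general Kurdyka–Łojasiewicz exponents. The functions $d_z$ and $\bar P$, and estimates like those of Lemma 4.5, come from the proximal smoothing approach of Zhang et al. (2020) and its successors. The closest result is that of Khan and Xu (2026). Their Kurdyka–Łojasiewicz exponent is our $1/\alpha$, and they carry a SPIDER estimator along consecutive iterates.

**Variance reduction.** Recursive gradient estimators are due to Nguyen et al. (2017) and Fang et al. (2018). Tree-structured versions were used in private optimization by Asi et al. (2021) and Arora et al. (2023). Bounding path length through a Łojasiewicz inequality is classical (see Attouch and Bolte, 2009), and the majority rule for reading a tracker goes back to Nemirovski and Yudin (1983). The new step here is to restart the attacker along the tree and exploit the sublinear growth of its path length.

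**Lower bounds.** Rotated zero-chains, Bernoulli hiding and smooth tail cutoffs come from Carmon et al. (2020) and Arjevani et al. (2023). The latter work gives the exponent three at $\alpha=2$. For zero-respecting algorithms, stochastic minimax lower bounds have been proved for strongly concave attackers (Zhang, Wu and Yang, 2026) and concave attackers (Wu, Gu and Yang, 2026; Song and Xu, 2026). The concave results are closest to the endpoint $\alpha=1$ of Theorem 4.8(a).

Bernasconi and Castiglioni (2026) proved PPAD-hardness of general min-max stationarity on product domains, and Bernasconi et al. (2026) proved exponential query bounds. Lemma D.6 is a version of their idea suited to Theorem D.5. Our addition is to embed it in a game that retains gradient domination.
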